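\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}

\title{Adversarially Robust Summaries Might as Well Be Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman et al.\ (NeurIPS 2021) showed that merge and reduce and importance sampling give adversarially robust algorithms, whereas common sketches can be attacked. We prove a converse for every nonnegative additive loss. Suppose that some $S$-bit summary of the data answers $O(S^2/\eps^2)$ adaptively chosen cost queries within a factor $1\pm\eps$. The summary may be nonlinear, may be computed offline, and may use unlimited secret randomness. We assume only that queries do not modify it. Then every dataset of $n$ points has an $O(\eps\log n)$-coreset of $O(S)$ points, and deterministic merge and reduce with buckets of this size maintains a coreset in a stream. The quadratic dependence of the number of queries on $S$ is necessary. For every approximation factor, we also show that the memory of a robust summary can replace the pseudo-dimension in the analysis of sensitivity sampling. As an application, answering polynomially many adaptive cut queries on an $n$-vertex graph takes $\widetilde\Theta(n/\eps^2)$ bits, the size of a cut sparsifier, although $\widetilde O(n/\eps)$ bits suffice for nonadaptive queries.
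\end{abstract}

\section{Introduction}
Clustering, regression and graph cut problems share a common form. There is a universe $U$ of points, a set $\mathcal Q$ of candidate solutions, and a \emph{loss} $f:U\times\mathcal Q\to[0,\infty)$. A dataset $P$ is a finite multiset of points, and the cost of a solution $q$ is $\cost(P,q)=\sum_{p\in P}f(p,q)$. A streaming algorithm compresses $P$ into a small summary, which is then used to evaluate solutions. These evaluations are often adaptive, since an optimizer chooses its next candidate after seeing the costs of the earlier ones.

An \emph{$\eps$-coreset} is a subset of $P$ with nonnegative weights whose cost lies in $(1\pm\eps)\cost(P,q)$ for every $q$, so adaptivity cannot harm it. Braverman, Hassidim, Matias, Schain, Silwal and Zhou~\cite{BHM} showed that the usual streaming constructions of coresets work even when the stream is adaptive. They contrasted this with the attacks on linear sketches and argued that sampling is often the better route to robustness.

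This leaves open whether there is a third route. A coreset is correct on all queries, typically exponentially many, while an adversary asks only polynomially many. A nonlinear summary built with secret randomness might be far smaller, and make its errors only where the adversary cannot find them. We show that this does not happen for any loss.

We use the following game.
\begin{enumerate}
\item The adversary picks a dataset $P$ of size at most $N$, counting multiplicities.
\item The algorithm draws a secret random string $r$ of any length, and computes a summary of $S\ge1$ bits from $P$ and $r$. It is not charged for storing $r$.
\item In each of $Q$ rounds the adversary picks a query $q$, knowing $P$ and the earlier answers. The algorithm answers using $q$, the summary, $r$ and fresh random bits.
\end{enumerate}
For a \emph{$(1\pm\eps)$-summary}, an answer is correct if it lies in $(1\pm\eps)\cost(P,q)$. For a \emph{$T$-approximate summary}, it is correct if it lies between $\cost(P,q)$ and $T\cost(P,q)$. The summary is \emph{robust to $Q$ queries} if, against every adversary, all answers are correct with probability at least $0.99$. Neither player is computationally bounded. Any streaming algorithm whose memory is unchanged by queries is a summary in this sense.

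\paragraph{Related Works.}
The monograph~\cite{WZ} surveys robust streaming. The sampling bounds of~\cite{BHM} have since been improved~\cite{KS,GKP}. Those works concern what sampling can achieve, and do not ask whether it is necessary.

Hardt and Woodruff~\cite{HW} gave a polynomial-query attack on linear sketches for norms. It was extended to integer sketches in~\cite{GLW25}, and quadratic attacks are now known~\cite{ACS,CS}. Cohen et al.~\cite{CNS} attack linear and union-composable cardinality sketches. These attacks are the closest work to ours. Each treats a particular problem and uses the algebraic structure of the sketch. The models are incomparable: the responders of~\cite{CS,CNS} remember the whole history but see the current input only through its sketch, while ours see the whole query but do not remember it. Other lower bounds assume that the adversary sees the memory~\cite{ABJ}, that the algorithm pays for its secret key~\cite{NY}, or that the algorithm is computationally bounded~\cite{DSWZ}.

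A deterministic summary yields a partial coloring of the data by the pigeonhole argument of discrepancy theory~\cite{Beck}, and colorings yield small samples by repeated halving~\cite{CM}. This argument does not apply to robust summaries, because two datasets may share a summary although they differ on a query that is hard to find. Our title follows that of~\cite{LNW}, which shows that linear sketches are universal for turnstile streams.

\subsection{Our Contributions}
Our approach is a dichotomy. Fix $m$ weighted points, with $m$ a large multiple of $S$. Either we can delete a constant fraction of them and reweight the rest while nearly preserving every cost, or cost queries are expressive enough to measure the correlation between a hidden subset of the points and a typical sign vector. In the second case the summary defines a test that accepts noisy copies of the data and rejects unrelated vectors. We then attack it. Starting from a noisy copy, we gradually exchange the data for noise, and bias the noise so that the test keeps accepting. Because the summary knows only $S$ bits about the data, the total bias is small. The result is an almost unrelated vector that passes the test, so some answer was wrong. Figure~\ref{fig:results} lists the consequences.

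\begin{figure}[htb]
\centering
\begin{tabular}{l|l}
Framework & What an $S$-bit robust summary implies\\\hline\hline
Merge and reduce (Theorem~\ref{thm:mr}) & Coresets of $O(S)$ points, built deterministically in a stream\\\hline
Importance sampling (Theorem~\ref{thm:is}) & Total sensitivity and oversampling factor $O(S\log n)$\\\hline
Graph sparsification (Theorem~\ref{thm:cut}) & $S=\Omega(n/\eps^2)$ for cut queries\\\hline
\end{tabular}
\caption{Converses to the three frameworks of~\cite{BHM}. The second row is for constant accuracy.}
\label{fig:results}
\end{figure}

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. In particular they do not depend on the loss. Our main result is the following.

\begin{theorem}[Merge and reduce is universal]\label{thm:mr}
Let $n\ge2$ and $0<\eps\le1/(C\log n)$. Suppose that a loss has an $S$-bit $(1\pm\eps)$-summary that is robust to $CS^2/\eps^2$ queries on datasets of size at most $(n/\eps)^C$. Then:
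\begin{enumerate}
\item Every dataset of size at most $n$ has a $(C\eps\log n)$-coreset of at most $CS$ points.
\item A deterministic merge and reduce algorithm maintains a $(C\eps\log n)$-coreset of every prefix of a stream of $n$ points, while storing $O(S\log n)$ points.
\end{enumerate}
In both parts each weight takes $O(\log(n/\eps))$ bits.
\end{theorem}

When the memory is polynomial in $1/\eps$, the factor $\log n$ in the first part disappears (Corollary~\ref{cor:poly}). The exponent of $S$ in the number of queries is optimal. Indeed, let $U=[n]$ and $f(i,q)=2+q_i$ for $q\in\{\pm1\}^n$. Every $0.1$-coreset of $[n]$ has more than $n/2$ points, as one sees from the two queries that separate its support from the rest. Yet a uniform sample of $\widetilde O(\sqrt Q/\eps^2)$ points, with fresh noise added to each answer, is robust to $Q$ queries~\cite{BNS}.

Our second result shows that plain importance sampling also works, with a quadratic loss in size and no logarithmic loss in accuracy. The \emph{sensitivity} of $p_i$ in $P=\{p_1,\dots,p_n\}$ is $\sigma_i=\sup_q f(p_i,q)/\cost(P,q)$, where $0/0=0$.

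\begin{theorem}[Importance sampling is universal]\label{thm:is}
Let $n\ge2$, $T\ge1$ and $0<\eta\le1$. Suppose that a loss has an $S$-bit $T$-approximate summary that is robust to $CS^2(T^2\eta^{-2}\log n)^3$ queries on datasets of size at most $n^2$. Put $\lambda=CST^2\eta^{-4}\log n$. Then for every dataset $P$ of $n$ points:
\begin{enumerate}
\item The total sensitivity satisfies $\sum_i\sigma_i\le11TS(1+\ln n)$.
\item Let $\ell_i\in[n]$ satisfy $1/\ell_i\ge\min(1,\lambda\sigma_i)$. Keep each $p_i$ independently with probability $1/\ell_i$ and weight $\ell_i$. With probability at least $0.9$, the sample preserves the cost of every query up to a factor $(1+\eta)T$ in either direction.
\end{enumerate}
With the largest admissible $\ell_i$, the expected sample size is $O(S^2T^3\eta^{-4}\log^2n)$.
\end{theorem}

Read in the other direction, Theorem~\ref{thm:mr} turns coreset lower bounds into memory lower bounds for adaptive queries. For graphs, a direct use of our method loses nothing in the accuracy.

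\begin{theorem}[Cut sparsifiers are optimal]\label{thm:cut}
Let $n^{-1/2}\le\eps\le1/500$. A $(1\pm\eps)$-summary for the cuts of simple $n$-vertex graphs that is robust to $Cn^2/\eps^6$ queries has $\Omega(n/\eps^2)$ bits.
\end{theorem}

\paragraph{Sketching vs Sampling Algorithms.}
On a finite universe, the coreset in Theorem~\ref{thm:mr} can be written in $O(S\log(|U|n/\eps))$ bits. Thus a summary that survives quadratically many queries can be replaced, with logarithmic losses, by a deterministic sample that survives all queries. Nonlinear encodings and secret keys save no more than this.

The scope of the result has three limits. First, our game has adaptive queries, while the game in~\cite{BHM} has one fixed query and adaptive insertions. Their coreset algorithms are robust in both games, but our converse concerns the former. Second, we make no claim about running time. Third, some restriction on learning from queries is needed for our attack. The history-dependent $F_2$ algorithm of~\cite{GLW26} can estimate adaptive correlations with a sign vector in polylogarithmic space, by inserting and then deleting each query. Remark~\ref{rem:rewrite} extends our theorems to algorithms that rewrite their memory only occasionally.

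\section{A Universal Attack}\label{sec:attack}
Let $\gamma$ be the standard Gaussian measure on $\R^m$. We write $\KL$ for relative entropy and $I$ for mutual information, both in nats. Fix $\Delta\in(0,1/4]$ and put $\rho=\sqrt{1-2\Delta}$. A \emph{noisy copy} of $w\sim\gamma$ is $\rho w+\sqrt{2\Delta}\,Z$, with an independent $Z\sim\gamma$.

An \emph{oracle with state $\theta$} receives $y\in\R^m$ and accepts or rejects, written $+1$ or $-1$. It uses only $\theta$, $y$ and fresh randomness. We write $a_\theta(y)$ for its mean output.

\begin{lemma}[Forgery]\label{lem:forge}
Let $w\sim\gamma$ and $I(w;\theta)\le B$, where $B\ge1$. Given $w$, Algorithm~\ref{alg:forge} makes $O(B^2/\Delta^3)$ oracle calls and returns a vector $y^*$ such that:
\begin{enumerate}
\item $\Pr[\text{the oracle accepts }y^*]\ge\Pr[\text{the oracle accepts a noisy copy of }w]-0.002$.
\item $\KL\bigl(\mathrm{law}(w,y^*)\,\|\,\gamma\otimes\gamma\bigr)=O(B/\Delta)$.
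\end{enumerate}
\end{lemma}

\begin{algorithm}[htb]
\caption{Exchanging the data for biased noise}\label{alg:forge}
\begin{algorithmic}[1]
\Require $w\in\R^m$, parameters $B$ and $\Delta$, and an oracle
\State $\beta\gets4000B$, \ $k\gets\lceil C\beta/\Delta^3\rceil$, \ $\alpha\gets\sqrt{(1-2\Delta)/k}$, \ $\tau\gets\sqrt{(1-\Delta)/k}$
\State $\delta\gets(B/(500k))^{1/4}$, \ $b\gets\lceil\beta^2\tau^2/(\delta^2\Delta)\rceil$, \ $r_t\gets2\Delta-t\Delta/k$ for $0\le t\le k$
\State Draw independent $X_1,\dots,X_k\sim\gamma$ conditioned on $\sum_tX_t=\sqrt k\,w$, and set $y_0\gets\rho w$
\For{$t=1,\dots,k$}
\State $z_t\gets y_{t-1}-\alpha X_t$ \Comment{Remove a piece of the data}
\State $r'_t\gets r_t+\tau^2$, \ $\delta_t\gets\beta\tau/\sqrt{b\,r'_t}$
\State Draw fresh $Z_0,\dots,Z_b\sim\gamma$. For $j\in[b]$, let $o_j$ be the oracle's output on $z_t+\sqrt{r'_t}\,Z_j$
\State $Y_t\gets\delta_tb^{-1/2}\sum_{j=1}^bo_jZ_j+\sqrt{1-\delta_t^2}\,Z_0$
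\State $y_t\gets z_t+\tau Y_t$ \Comment{Add a slightly larger piece of biased noise}
\EndFor
\State \Return $y^*=y_k+\sqrt\Delta\,Z$ with a fresh $Z\sim\gamma$
\end{algorithmic}
\end{algorithm}

The key choice is $\tau>\alpha$. The loss from removing data and the gain from adding biased noise are governed by the same gradient, and the gain is larger. Since an acceptance probability cannot exceed $1$, the gradients, and hence the total bias, must be small.

Several ingredients have precedents. Correlating answers with query noise is standard in attacks on sketches and in fingerprinting~\cite{HW,SU}. Reaching a set by biasing successive coordinates appears in~\cite{EMM}. Our analysis splits a process into a forward and a backward martingale, in the manner of Lyons and Zheng~\cite{LZ}.

We apply the attack through the following notion.

\begin{definition}[Tester]
Let $(P(w))_{w\in\R^m}$ be a family of datasets, and let $\Yes$ and $\No$ be sets of pairs $(w,y)$. A \emph{tester} receives $y$ but not $w$, queries a summary of $P(w)$, and accepts or rejects. For each pair $(w,y)$, its coins must have the following property with probability at least $0.999$: if all answers are correct, it accepts when $(w,y)\in\Yes$ and rejects when $(w,y)\in\No$.
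\end{definition}

\begin{lemma}[Robust summaries admit no good tester]\label{lem:test}
There is an absolute constant $C_0$ with the following property. Suppose that a tester makes at most $L$ queries to an $S$-bit summary that is robust to $C_0LS^2/\Delta^3$ queries on the datasets $P(w)$. Suppose also that independent $w,y\sim\gamma$ satisfy $\Pr[(w,y)\notin\No]\le e^{-C_0S/\Delta}$. Then $\Pr[(w,y)\in\Yes]\le0.04$ when $y$ is a noisy copy of $w$.
\end{lemma}

The proofs for this and the following sections are in the appendices.

\section{Merge and Reduce}\label{sec:mr}
We build the reduce step from a robust summary. Fix points $p_1,\dots,p_m$, not necessarily distinct, with positive integer multiplicities $u_i$. Write $F_u(q)=\sum_iu_if(p_i,q)$. For each query with $F_u(q)>0$, define the probability vector $v_q$ by $v_q(i)=u_if(p_i,q)/F_u(q)$. For $\eps\in(0,1)$, let
\[
K=\{z\in[-1,1]^m:|\ip{v_q}{z}|\le2\eps\text{ for all such }q\},\qquad h_K(x)=\max_{z\in K}\ip xz.
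\]
The set $K$ consists of the relative changes of the weights that nearly preserve every cost. Its \emph{width} is $\E\,h_K(x)$ for uniform $x\in\{\pm1\}^m$. For $s\in\{\pm1\}^m$, let $P_s$ contain $u_i$ copies of $p_i$ for each $i$ with $s_i=1$.

\begin{lemma}[Robustness forces large width]\label{lem:width}
There is an absolute constant $C_1$ with the following property. If an $S$-bit $(1\pm\eps)$-summary is robust to $C_1S^2/\eps^2$ queries on the datasets $P_s$, and $m\ge C_1S$, then $K$ has width at least $m/50$.
\end{lemma}

We next find a partial coloring. As in the work of Rothvoss~\cite{Rot} and of Eldan and Singh~\cite{ES}, we optimize a random objective and count the tight constraints. Their hypothesis is a bound on Gaussian measure, so we give a proof from width.

\begin{lemma}[Partial coloring]\label{lem:color}
Let $K\subseteq[-1,1]^m$ be closed, convex and symmetric, with width at least $m/50$. Then some $z\in200K\cap[-1,1]^m$ has at least $cm$ coordinates equal to $-1$.
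\end{lemma}

Taking $u'_i=\lfloor u_i(1+z_i)\rfloor$ for this $z$ gives the following at once.

\begin{lemma}[Reduce step]\label{lem:reduce}
Under the hypotheses of Lemma~\ref{lem:width}, there are integers $0\le u'_i\le2u_i$, at most $(1-c)m$ of them nonzero, such that for every query $q$,
\[
|F_{u'}(q)-F_u(q)|\le400\,\eps F_u(q)+\sum_{i=1}^mf(p_i,q).
\]
\end{lemma}

The last term comes from rounding. It is negligible if each input point starts with multiplicity about $1/\eps$. A constant number of reduce steps halves a bucket, which leads to Theorem~\ref{thm:mr}. If summaries are available at all accuracies, the early steps can use the more accurate ones.

\begin{corollary}[No loss for polynomial dependence on accuracy]\label{cor:poly}
Let $n\ge2$, $\eps\in(0,1)$, $D\ge1$ and $\nu>0$. Suppose that for every $\delta\in(0,1)$ a loss has a $(1\pm\delta)$-summary of $S_\delta\le D\delta^{-\nu}$ bits that is robust to $CS_\delta^2/\delta^2$ queries on datasets of size at most $(n/\eps)^C$. Then every dataset of size at most $n$ has an $\eps$-coreset of $O_\nu(D\eps^{-\nu})$ points.
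\end{corollary}

\section{Importance Sampling}\label{sec:is}
The standard analysis of sensitivity sampling~\cite{LS,FL} oversamples by a factor proportional to the dimension of the query space. Theorem~\ref{thm:is} replaces this dimension by the memory of any robust summary.

Its first part is elementary and uses only nonadaptive queries. For the second part, we generate the sample by thresholding the coordinates of a Gaussian vector $w$, and we give the \emph{sample} to the summary. On input $y$, the tester finds a query on which the sample generated by $y$ fails. It then asks the summary whether the hidden sample fails there too. If $y$ is a noisy copy of $w$, the two samples mostly agree and tend to fail together. If $y$ is independent of $w$, a common failure is exponentially unlikely. Lemma~\ref{lem:test} therefore shows that the sample seldom fails on any query.

\section{Graph Sparsification}\label{sec:cut}
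Here the points are edges, a query is a set of vertices, and the loss indicates whether the edge crosses the cut. Sparsifiers with $O(n/\eps^2)$ edges~\cite{BSS} are optimal among summaries that are correct on all cuts at once~\cite{ACK,CKST}. For polynomially many cuts fixed in advance, $\widetilde O(n/\eps)$ bits suffice~\cite{ACK}. Adaptive queries lie between these two guarantees, and Theorem~\ref{thm:cut} shows that they cost as much as the stronger one, up to a logarithmic factor. At $\eps=n^{-1/2}$, adaptivity raises the memory from $\widetilde O(n^{3/2})$ bits to $\Omega(n^2)$ bits.

If $A$ is the signed incidence matrix of a graph and $x$ is the indicator of a vertex set, then $\|Ax\|_p^p$ is the value of the cut for every $p>0$. The same lower bound thus holds for adaptive evaluation of $\ell_p$ regression costs in $n$ variables, even with two nonzero entries per row.

\appendix
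\section{Missing Proofs from Section~\ref{sec:attack}}
We use two standard facts about probability measures $\mu$ and $\mu_0$. For a function $F$ and an event $\mathcal E$,
\begin{equation}\label{eq:dv}
\E_\mu F\le\KL(\mu\|\mu_0)+\ln\E_{\mu_0}e^F,
\qquad
\mu(\mathcal E)\le\frac{\KL(\mu\|\mu_0)+\ln2}{\ln(1/\mu_0(\mathcal E))}.
\end{equation}
Our first lemma shows that each $Y_t$ is nearly a shifted Gaussian, with an error that does not depend on the dimension.

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_b$ be i.i.d.\ with density at most $2$ with respect to $\gamma$. Let $Z\sim\gamma$ be independent of them, and let $0<\delta\le1/5$. Then $Y=\delta b^{-1/2}\sum_j\xi_j+\sqrt{1-\delta^2}\,Z$ satisfies
\[
\KL(Y\|\gamma)\le\tfrac12\|\E Y\|^2+500\,\delta^4.
\]
\end{lemma}
\begin{proof}
Norms of functions are Gaussian $L_2$ norms. Let $h$ be the density of $\xi_1$ and let $v=\E\xi_1$. Then $\|v\|\le\|h-1\|\le1$. The density of $\xi_1-v$ with respect to $\gamma$ is
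\[
1+\psi(x)=h(x+v)\,e^{-\ip vx-\|v\|^2/2}.
\]
Hence $\|\psi\|^2\le4e^{\|v\|^2}\le16$. Since $\xi_1-v$ is centered, $\psi$ is orthogonal to all polynomials of degree at most $1$.

Let $G_1,\dots,G_b\sim\gamma$ be independent, and put $W=\delta b^{-1/2}\sum_jG_j+\sqrt{1-\delta^2}\,Z\sim\gamma$. The density $\phi$ of $Y-\E Y$ with respect to $\gamma$ satisfies
\[
\phi(W)=\E\Bigl[\prod_j(1+\psi(G_j))\Bigm|W\Bigr]=\sum_{A\subseteq[b]}\E[\Psi_A\mid W],
\qquad\Psi_A=\prod_{i\in A}\psi(G_i).
\]
Let $|A|=j\ge1$. Then $\Psi_A$ has norm at most $4^j$ and is orthogonal to all polynomials of degree less than $2j$. The same holds for its conditional expectation given $G_A=j^{-1/2}\sum_{i\in A}G_i$. Moreover, $W$ is $\delta\sqrt{j/b}\,G_A$ plus Gaussian noise independent of $(G_i)_{i\in A}$. Conditioning a function of $G_A$ on $W$ multiplies its Hermite component of degree $\ell$ by $(\delta\sqrt{j/b})^\ell$. Therefore
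\[
\|\phi-1\|\le\sum_{j=1}^b\binom bj\Bigl(\frac{4\delta^2j}{b}\Bigr)^j\le\sum_{j\ge1}(4e\delta^2)^j\le8e\delta^2.
\]
So $\KL(Y-\E Y\|\gamma)\le\|\phi-1\|^2\le500\delta^4$. Finally, $\KL(Y\|\gamma)=\KL(Y-\E Y\|\gamma)+\|\E Y\|^2/2$.
\end{proof}

For measurable $a:\R^m\to[-1,1]$ and $r>0$, define the smooth function $g_r(z)=\E\,a(z+\sqrt r\,Z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:der}
\nabla g_r(z)=r^{-1/2}\,\E[a(z+\sqrt rZ)Z],\qquad
\nabla^2g_r(z)=r^{-1}\,\E[a(z+\sqrt rZ)(ZZ^\top-\mathrm{Id})].
\end{equation}

\begin{lemma}\label{lem:rem}
Fix $z\in\R^m$, $r\ge\Delta$ and $0<\kappa\le k^{-1/2}$. Define
\[
R(x)=g_r(z+\kappa x)-g_{r+\kappa^2}(z)-\kappa\ip{\nabla g_{r+\kappa^2}(z)}{x}.
\]
Then $\ln\E_\gamma e^{\lambda R}=O\bigl(\lambda^2/(k\Delta)^2\bigr)$ whenever $|\lambda|\le ck\Delta$.
\end{lemma}
\begin{proof}
We have $\E_\gamma R=0$ and $\E_\gamma\nabla R=0$. For a symmetric matrix $A$, the variance of $Z^\top AZ$ is $2\|A\|_F^2$. By~\eqref{eq:der} and Cauchy--Schwarz, $\|\nabla^2R\|_F\le M:=\sqrt2/(k\Delta)$ everywhere. Thus $\|\nabla R\|$ is $M$-Lipschitz. The Gaussian Poincar\'e inequality, applied to each coordinate of $\nabla R$, gives $\E\|\nabla R\|^2\le M^2$. Gaussian concentration now yields $\E\exp(c'\|\nabla R\|^2/M^2)\le e$ for an absolute constant $c'>0$.

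The Maurey--Pisier inequality~\cite[Theorem 2.2]{Pis} states that $\E e^{\lambda(R-\E R)}\le\E\exp(\pi^2\lambda^2\|\nabla R\|^2/8)$. By Jensen's inequality, the right side is at most $\exp(\pi^2\lambda^2M^2/(8c'))$ whenever this last exponent is at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forge}]
Let $\eta=10^{-3}$, so that $\beta=4B/\eta$. Since $\tau^2-\alpha^2=\Delta/k$, we have
\[
r'_t=r_t+\tau^2=r_{t-1}+\alpha^2.
\]
All these variances are at least $\Delta$, so $\delta_t\le\delta\le1/5$. As $\delta^4=\Omega(\Delta^3)$, the number of calls is $kb\le k+\beta^2/(\delta^2\Delta)=O(B^2/\Delta^3)$.

Define $g_r$ using $a=a_\theta$, and put
\[
\nabla_t=\nabla g_{r'_t}(z_t),\qquad V=\frac1k\sum_{t=1}^k\E\|\nabla_t\|^2.
\]
The gradients are bounded by~\eqref{eq:der}, so all expectations below are finite.

\emph{Entropy.} Let $\mu$ be the law of $(\theta,X_1,\dots,X_k,Y_1,\dots,Y_k)$. Let $\mu_0$ be the law under which $\theta$ has the same marginal and all $X_t,Y_t$ are independent standard Gaussians, independent of $\theta$. Under both laws we regard $w$, $y_t$, $z_t$ and $\nabla_t$ as the same functions of these variables. In particular,
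\begin{equation}\label{eq:z}
z_t=\alpha\sum_{i>t}X_i+\tau\sum_{i<t}Y_i.
\end{equation}
Under $\mu$, condition on $\theta$, on all $X_i$ and on $Y_1,\dots,Y_{t-1}$. The vectors $o_jZ_j$ of round $t$ are then i.i.d. Their density with respect to $\gamma$ is at most $2$, by the symmetry of $\gamma$. By~\eqref{eq:der} their mean is $\sqrt{r'_t}\,\nabla_t$, so $Y_t$ has conditional mean $\beta\tau\nabla_t$.

Marginally the $X_i$ are independent standard Gaussians, and $I(X_1,\dots,X_k;\theta)=I(w;\theta)\le B$. The chain rule and Lemma~\ref{lem:clt} give
\begin{equation}\label{eq:H}
H:=\KL(\mu\|\mu_0)\le B+\tfrac12\beta^2\tau^2kV+500k\delta^4=2B+\tfrac12\beta^2(1-\Delta)V.
\end{equation}

\emph{Telescoping.} The mean output of the oracle is $\E g_{r_0}(y_0)$ on a noisy copy, and $\E g_{r_k}(y_k)$ on $y^*$. Since $y_t=z_t+\tau Y_t$ and $y_{t-1}=z_t+\alpha X_t$,
\begin{equation}\label{eq:tel}
g_{r_t}(y_t)-g_{r_{t-1}}(y_{t-1})=\tau\ip{\nabla_t}{Y_t}-\alpha\ip{\nabla_t}{X_t}+R_t^+(Y_t)-R_t^-(X_t).
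\end{equation}
Here $R_t^+$ and $R_t^-$ are the functions of Lemma~\ref{lem:rem} at $z_t$, with $(r,\kappa)=(r_t,\tau)$ and $(r_{t-1},\alpha)$ respectively. The first terms have total expectation
\begin{equation}\label{eq:gain}
\E\sum_t\tau\ip{\nabla_t}{Y_t}=\beta(1-\Delta)V.
\end{equation}

\emph{The loss from removing the data.} Under $\mu_0$, reveal $\theta$ and all $Y_i$, and then reveal $X_k,X_{k-1},\dots,X_1$ in this order. By~\eqref{eq:z}, $z_t$ is known before $X_t$ is revealed. Therefore
\[
\E_{\mu_0}\exp\Bigl(\sum_t\bigl(\beta\alpha\ip{\nabla_t}{X_t}-\tfrac12\beta^2\alpha^2\|\nabla_t\|^2\bigr)\Bigr)=1.
\]
By~\eqref{eq:dv} and~\eqref{eq:H},
\begin{equation}\label{eq:loss}
\E\sum_t\alpha\ip{\nabla_t}{X_t}\le\tfrac12\beta(1-2\Delta)V+\frac H\beta\le\beta\bigl(1-\tfrac32\Delta\bigr)V+\frac\eta2.
\end{equation}

\emph{The remainders.} Let $\lambda=4\beta/\Delta$. If the constant in the definition of $k$ is large, then $\lambda\le ck\Delta$. Apply Lemma~\ref{lem:rem} successively in the backward order above. This gives
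\[
\ln\E_{\mu_0}\exp\Bigl(\lambda\sum_tR_t^-(X_t)\Bigr)=O\Bigl(\frac{\lambda^2}{k\Delta^2}\Bigr)\le\eta\lambda,
\]
again for a large constant in $k$. The same bound holds for $-\sum_tR_t^+(Y_t)$, by revealing $\theta$ and all $X_i$ first and then $Y_1,\dots,Y_k$. By~\eqref{eq:dv} and~\eqref{eq:H}, each of these two sums has expectation under $\mu$ at most
\[
\eta+\frac H\lambda\le\eta+\frac{\eta\Delta}8+\frac{\beta\Delta V}8.
\]

\emph{Conclusion.} Sum~\eqref{eq:tel} over $t$, and use~\eqref{eq:gain}, \eqref{eq:loss} and the last bound. We obtain
\[
\E g_{r_k}(y_k)-\E g_{r_0}(y_0)\ge\tfrac14\beta\Delta V-3\eta.
\]
The acceptance probability therefore drops by at most $3\eta/2$, which proves the first claim. The left side is at most $2$, so $V\le9/(\beta\Delta)$, and~\eqref{eq:H} gives $H=O(B/\Delta)$. Under $\mu_0$, the vectors $w$ and $y^*=\tau\sum_tY_t+\sqrt\Delta\,Z$ are independent standard Gaussians. The second claim follows by data processing.
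\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The adversary draws $w\sim\gamma$ and picks the dataset $P(w)$. Let $\theta$ consist of $r$ and the summary. Since $r$ is independent of $w$, we have $I(w;\theta)\le S$. The tester, run against the summary with fresh coins, is an oracle with state $\theta$.

Let $p$ be the probability that $w$ and a noisy copy form a pair in $\Yes$. Testing a noisy copy is a legal strategy for the adversary, so the copy is accepted with probability at least $p-0.01-0.001$. By Lemma~\ref{lem:forge} with $B=S$, the vector $y^*$ is accepted with probability at least $p-0.013$.

Computing and testing $y^*$ is also a legal strategy if $C_0$ is large. Hence $y^*$ is accepted with probability at most $0.011+\Pr[(w,y^*)\notin\No]$. By Lemma~\ref{lem:forge} and~\eqref{eq:dv}, the last term is at most $(O(S/\Delta)+\ln2)/(C_0S/\Delta)\le0.005$. Thus $p\le0.029$.
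\end{proof}

\begin{remark}[Occasional rewriting]\label{rem:rewrite}
\normalfont
Suppose that the algorithm may rewrite its $S$ bits on at most $W\ge1$ queries. Then Lemma~\ref{lem:test}, and with it our theorems, hold with $O(W)$ times as many queries. To see this, perform $1000W$ runs with the same $w$ and fresh coins. Each run tests a noisy copy and then computes and tests $y^*$. Choose one run uniformly, and let $\theta$ consist of $r$ and the memory at the start of that run. We still have $I(w;\theta)\le S$. Except with probability $0.001$, the run contains no rewrite, and so coincides with a run against the frozen state $\theta$. The proof above then gives $p\le0.031$.
\end{remark}

\section{Missing Proofs from Section~\ref{sec:mr}}
\begin{proof}[Proof of Lemma~\ref{lem:width}]
Suppose that the width is less than $m/50$. We construct a tester that contradicts Lemma~\ref{lem:test} with $\Delta=1/4$. Put $s=\sign(w)$, $x=\sign(y)$ and $P(w)=P_s$. We have
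\[
\frac{\cost(P_s,q)}{F_u(q)}=\frac{1+\ip{v_q}s}2,
\]
so a correct answer to $q$ gives $\ip{v_q}s$ with additive error at most $2\eps$.

The tester rejects if $h_K(x)>m/25$. Otherwise, by compactness of the cube, finitely many of the constraints defining $K$ already force $\ip xz\le m/25+1$ for $z\in[-1,1]^m$. Linear programming duality gives coefficients $\lambda_q$ on these queries with
\begin{equation}\label{eq:dual}
\Bigl\|x-\sum_q\lambda_qv_q\Bigr\|_1+2\eps\Lambda\le\frac m{25}+1,\qquad\Lambda=\sum_q|\lambda_q|.
\end{equation}
We may assume $m\ge100$, so $0<\Lambda\le m/\eps$.

The tester draws $L=O(\eps^{-2})$ queries independently with probabilities $|\lambda_q|/\Lambda$. It averages the resulting estimates of $\Lambda\sign(\lambda_q)\ip{v_q}s$. The exact values are bounded by $\Lambda$ in absolute value. By Chebyshev's inequality, their average is within $m/50$ of $\sum_q\lambda_q\ip{v_q}s$ with probability at least $0.999$ over the tester's coins. Using correct answers in place of the exact values changes the average by at most $2\eps\Lambda$. By~\eqref{eq:dual}, the tester then knows $\ip xs$ to within $m/25+1+m/50\le m/10$. It accepts if its estimate is at least $m/4$. This is a tester for
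\[
\Yes=\{h_K(x)\le m/25\text{ and }\ip xs\ge0.35m\},\qquad\No=\{\ip xs<0.15m\}.
\]

For independent $w$ and $y$, Hoeffding's inequality gives $\Pr[(w,y)\notin\No]\le e^{-m/100}$. This is at most $e^{-4C_0S}$ if $C_1$ is large. For a noisy copy we have $\rho=1/\sqrt2$, so $\E x_is_i=(2/\pi)\arcsin\rho=1/2$. Markov's and Hoeffding's inequalities give $\Pr[(w,y)\in\Yes]\ge1/2-e^{-m/100}>0.04$. This contradicts Lemma~\ref{lem:test}, which needs robustness to only $O(S^2/\eps^2)$ queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Let $a=1/200$. By symmetry, it suffices to find a point of $K\cap[-a,a]^m$ with at least $2cm$ coordinates of absolute value $a$. Suppose there is none.

For each $J\subseteq[m]$ with $|J|<2cm$, divide $[-1,1]^J$ into $200^{|J|}$ cubes of side $2a$. For each cube that meets the projection of $K$, choose a point of $K$ that projects into it. The set $\mathcal N$ of all chosen points satisfies $|\mathcal N|\le(100e/c)^{2cm}$.

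Fix $x\in\{\pm1\}^m$. Let $z^*$ maximize $\ip xz$ over $K\cap[-a,a]^m$, and let $J=\{i:|z^*_i|=a\}$. By convexity, dropping the constraints that are not tight leaves the optimum unchanged. So $z^*$ also maximizes over
\[
K_J=\{z\in K:|z_i|\le a\text{ for all }i\in J\},
\]
and this maximum is at most $am$. Every $z\in K$ has some $z_0\in\mathcal N$ in the same cube on the coordinates $J$, and then $(z-z_0)/2\in K_J$. Hence $h_K(x)\le\max_{z_0\in\mathcal N}\ip x{z_0}+2am$ for every $x$.

Each $z_0$ has Euclidean norm at most $\sqrt m$. The standard bound on a maximum of subgaussian variables gives
\[
\E\,h_K(x)\le\sqrt{2m\ln|\mathcal N|}+\frac m{100}\le m\sqrt{4c\ln(100e/c)}+\frac m{100}.
\]
For small $c$ this is less than $m/50$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
Let $m_0=\lceil C_1S\rceil$ and $M=\lceil1/\eps\rceil$. A \emph{bucket} for a block $P'$ of the stream is a subset of $P'$ with integer multiplicities $u$. Say that it has error at most $\xi$ if, for every $q$,
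\[
|F_u(q)-M\cost(P',q)|\le\xi M\cost(P',q).
\]
Each arriving point forms a bucket of level $0$, with multiplicity $M$ and error $0$. Whenever two buckets have the same level, we take their union and apply Lemma~\ref{lem:reduce} until at most $m_0$ points remain. The result is a bucket of the next level. Each merge takes $O(1)$ reduce steps. We choose the output of each step by a fixed rule, so the algorithm is deterministic.

The error of a union is at most the larger of the two errors. The rounding term in Lemma~\ref{lem:reduce} is at most $\cost(P',q)$. A reduce step therefore replaces $\xi$ by at most $\xi+400\eps(1+\xi)+1/M$, and so multiplies $1+\xi$ by at most $1+401\eps$.

Every path in the merge tree has at most $J=O(\log n)$ reduce steps. Hence all multiplicities are at most $2^JM$. Every dataset to which we apply the summary has size at most $n2^JM\le(n/\eps)^C$, as required. Every bucket has error at most $(1+401\eps)^J-1=O(\eps\log n)$.

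At any time there are $O(\log n)$ buckets. Their union, with multiplicities divided by $M$, is a coreset of the current prefix. This proves the second part. For the first part, merge the remaining buckets one at a time, reducing after each merge. This adds $O(\log n)$ steps to each path, so the same bounds apply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Start with the whole dataset as one bucket, giving each point multiplicity $M$. While the number $m$ of points exceeds $C_\nu D\eps^{-\nu}$, apply Lemma~\ref{lem:reduce} with accuracy $\delta=(C_1D/m)^{1/\nu}$. This is allowed because $C_1S_\delta\le m$. There are at most $J=O(\log n)$ steps, and we take $M=\lceil4J/\eps\rceil$, so all datasets have size at most $(n/\eps)^C$.

The values of $\delta$ grow by a factor of at least $(1-c)^{-1/\nu}$ per step, and the last is at most $(C_1/C_\nu)^{1/\nu}\eps$. If $C_\nu$ is large enough in terms of $\nu$, their sum is at most $\eps/2000$. As in the previous proof, the final error $\xi$ satisfies $1+\xi\le\exp(400\sum\delta+J/M)\le e^{0.45\eps}\le1+\eps$.
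\end{proof}

\section{Missing Proofs from Section~\ref{sec:is}}
\begin{proof}[Proof of Theorem~\ref{thm:is}]
Queries of cost zero are preserved by every sample. For the other queries, write $v_q(i)=f(p_i,q)/\cost(P,q)$.

\emph{Total sensitivity.} Fix $\sigma>0$, and suppose that $n_\sigma$ indices have $\sigma_i\ge\sigma$. For each of them choose $q_i$ with $v_{q_i}(i)\ge\sigma/2$. Select these indices independently with probability $\sigma/(8T)$. Given that $i$ is selected, Markov's inequality shows that the other selected indices have total $v_{q_i}$-mass less than $\sigma/(2T)$ with probability at least $3/4$. So there is a set $J$ with $|J|\ge3\sigma n_\sigma/(32T)$ and
\[
T\sum_{j\in J\setminus\{i\}}f(p_j,q_i)<f(p_i,q_i)\qquad\text{for all }i\in J.
\]
For the dataset indexed by $A\subseteq J$, a correct answer to $q_i$ is at least $f(p_i,q_i)$ exactly when $i\in A$. If $|J|>S$, then $S+1$ queries recover a uniformly random subset of $S+1$ fixed indices with probability at least $0.99$. An $S$-bit summary allows probability at most $1/2$. Thus $|J|\le S$ and $n_\sigma\le11TS/\sigma$. The $j$th largest sensitivity is therefore at most $11TS/j$, which proves the first part. The largest admissible $\ell_i$ satisfies $1/\ell_i\le2\lambda\sigma_i+1/n$, which gives the expected sample size.

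\emph{A stable sampler.} Choose $t_i\in\R\cup\{-\infty\}$ so that a standard Gaussian exceeds $t_i$ with probability $1/\ell_i$. For $w\in\R^n$ let $\chi_i(w)=\mathbf 1[w_i>t_i]$, and let $P(w)$ contain $\ell_i\chi_i(w)$ copies of $p_i$. Then $P(w)$ has size at most $n^2$, and for $w\sim\gamma$ it is distributed as the sample in the theorem. Put
\[
\phi_w(q)=\frac{\cost(P(w),q)}{\cost(P,q)}=\sum_i\ell_i\chi_i(w)v_q(i).
\]
Let $\kappa=\eta/(16T)$ and $\Delta=c\kappa^2/\log n$, and let $y$ be a noisy copy of $w$. Indices with $\ell_i=1$ are always kept. For the others, $0\le t_i\le\sqrt{2\ln n}$. The derivative of $\Pr[w_i>t_i,\,y_i>t_i]$ in the correlation is the bivariate Gaussian density at $(t_i,t_i)$. Hence
\[
\Pr[\chi_i(y)=1,\chi_i(w)=0]=\int_\rho^1\frac{e^{-t_i^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx\le\frac{\arccos\rho}{2\pi}\,e^{-t_i^2/2}\le\frac\kappa{\ell_i}.
\]
The last step uses $\arccos\rho=O(\sqrt\Delta)$ and the tail bound $1/\ell_i\ge e^{-t_i^2/2}/(\sqrt{2\pi}(1+t_i))$. Since $w$ and $y$ play symmetric roles and $\ell_i\ge2$,
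\begin{equation}\label{eq:stable}
\Pr[\chi_i(w)=0\mid\chi_i(y)=1]\le\kappa,\qquad\Pr[\chi_i(w)=1\mid\chi_i(y)=0]\le2\kappa/\ell_i.
\end{equation}

\emph{The tester.} Call $y$ \emph{high} if $\phi_y(q)>(1+\eta)T$ for some $q$. Call it \emph{low} if it is not high and $\phi_y(q)<1/((1+\eta)T)$ for some $q$. In either case fix such a query $q(y)$, depending only on $\chi(y)$.

The tester rejects if $y$ is neither high nor low. Otherwise it asks $q=q(y)$ and divides the answer by $\cost(P,q)$. If the answer is correct, the result $A$ lies in $[\phi_w(q),T\phi_w(q)]$. For high $y$ the tester accepts when $A\ge(1+\eta/2)T$. For low $y$ it accepts when $A\le1-\eta/4$. This is a tester for
\begin{align*}
\Yes&=\{y\text{ high},\ \phi_w(q(y))\ge(1+\eta/2)T\}\cup\{y\text{ low},\ \phi_w(q(y))\le(1-\eta/4)/T\},\\
\No&=\{y\text{ neither high nor low}\}\cup\{y\text{ high or low},\ |\phi_w(q(y))-1|<\eta/4\}.
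\end{align*}

Suppose that $w$ and $y$ are independent. Given $y$, the sum $\phi_w(q(y))$ has mean $1$, and its nonconstant terms are independent and lie in $[0,1/\lambda]$. By Bernstein's inequality and the choice of $\lambda$,
\[
\Pr[(w,y)\notin\No]\le2e^{-\eta^2\lambda/48}\le e^{-C_0S/\Delta}.
\]

Now let $y$ be a noisy copy of $w$. Condition on $\chi(y)$ and write $q=q(y)$. By~\eqref{eq:stable}, the terms present in $\phi_y(q)$ but absent from $\phi_w(q)$ have expected sum at most $\kappa\phi_y(q)$. The terms present only in $\phi_w(q)$ have expected sum at most $2\kappa$. If $y$ is high, Markov's inequality gives, with probability at least $1/2$,
\[
\phi_w(q)\ge(1-2\kappa)(1+\eta)T\ge(1+\eta/2)T.
\]
If $y$ is low, it gives, with probability at least $1/2$,
\[
\phi_w(q)\le\frac{1-\eta/2}T+4\kappa=\frac{1-\eta/4}T.
\]
Thus $\Pr[(w,y)\in\Yes]\ge\frac12\Pr[y\text{ is high or low}]$. Lemma~\ref{lem:test} with $L=1$ shows that $y$ is high or low with probability at most $0.08$. Since $y\sim\gamma$, this proves the second part.
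\end{proof}

\section{Missing Proofs from Section~\ref{sec:cut}}
\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $D=\lfloor(500\eps)^{-2}\rfloor$. Take $\lfloor n/(2D)\rfloor$ disjoint complete bipartite graphs with $D$ vertices on each side, a standard hard instance for cut sketches~\cite{ACK}. Their $m=\Theta(n/\eps^2)$ edges are our points, each with multiplicity $1$. Every $P_s$ is then a simple graph.

Let $z\in K$, and let $Z$ be the $D\times D$ matrix of its entries on one component. The entries of $Z$ across any cut of that component sum to at most $2\eps D^2$ in absolute value. Sign vectors $x,x'$ on the two sides define a cut, and $x^\top Zx'$ is the sum of all entries minus twice the sum across this cut. The sum of all entries is itself the sum across the cut between the two sides. Hence $|x^\top Zx'|\le6\eps D^2$.

Take $x'$ uniformly at random and $x=\sign(Zx')$. By Khintchine's inequality, the rows $Z_i$ satisfy
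\[
\sum_i\|Z_i\|_1\le\sqrt D\sum_i\|Z_i\|_2\le\sqrt{2D}\;\E\|Zx'\|_1\le9\eps D^{5/2}.
\]
Summing over the components gives $\|z\|_1\le9\eps\sqrt D\,m\le9m/500$ for all $z\in K$. So $K$ has width less than $m/50$.

If $S\le m/C_1$, the assumed number of queries is at least $C_1S^2/\eps^2$, and this contradicts Lemma~\ref{lem:width}. Therefore $S>m/C_1=\Omega(n/\eps^2)$.
\end{proof}

\end{document}
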